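\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{warning}[theorem]{Warning}

\DeclareMathOperator{\rcs}{rcs}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\un}{un}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\II}{\mathcal{I}}

\begin{document}

\begin{frontmatter}

\title{The best diagonal rate for spectrahedral relaxations of Eulerian liftings with nonnegative integer coefficients}
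\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schweighofer's spectrahedral relaxation turns each real zero polynomial having the Eulerian polynomial $A_n$ on its diagonal into a lower bound for the largest modulus of a root of $A_n$. Gonz\'alez Nevado \cite{guess} applied it to Br\"and\'en's lifting by descent tops and obtained a bound whose error still grows like $(9/8)^{n+1}$. He asked what could be gained from more variables or from other stability preserving recursions. We answer this for the real zero liftings with nonnegative integer coefficients, which are those obtainable by tagging descents. Such a lifting has at most $n$ variables, and the least error of the bound, over all these liftings and all linearizing vectors, is $4^{-n+o(n)}$. For every large $n$ we construct a lifting in two variables for which the vector $(0,1,0)$ gives an error of at most $3\cdot4^{-n}$. Conversely, we show that an exponentially smaller error would place the extreme root too close to an integer. For infinitely many $n$, our construction is optimal in this class up to an absolute constant factor.
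\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

The rows of Pascal's triangle and of Euler's triangle both count things, and both counts can be refined. Recording the elements of a subset instead of its size replaces $(1+t)^n$ by $\prod_{i=1}^n(1+x_i)$. Recording the tops of the descents of a permutation instead of their number replaces the Eulerian polynomial by a multivariate polynomial due to Br\"and\'en \cite{bhvw,hv,vw}. This second refinement was used in \cite{ale1,guess} to test a tool of real algebraic geometry. Here we compare it with all the other refinements to which that tool applies.

\begin{notation}[Eulerian polynomials and their roots]
Throughout, $N:=n+1$ and $A_n$ is the polynomial of degree $n$ counting the permutations of $N$ letters by their number of descents. It is palindromic and has simple negative roots, so
\[
A_n(t)=\prod_{j=1}^n(1+\lambda_jt),\qquad \lambda_1>\dots>\lambda_n>0,\qquad \lambda_j\lambda_{N-j}=1 .
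\]
We put $\Lambda:=\lambda_1$. The extreme roots of $A_n$ are $-\Lambda$ and $-1/\Lambda$.
\end{notation}

The tool requires a multivariate form of real rootedness. We write $\xx=(x_1,\dots,x_k)$ and $\one=(1,\dots,1)$.

\begin{definition}[Real zero polynomial and rigidly convex set]\cite{heltonvinnikov,main}
A polynomial $p\in\R[\xx]$ is \textit{real zero} (RZ) if $p(\mathbf 0)\neq0$ and $t\mapsto p(ta)$ has only real roots for each $a\in\R^k$. Its \textit{rigidly convex set} $\rcs(p)$ is the closure of the component of the origin in $\{p\neq0\}$.
\end{definition}

Suppose that each descent of each permutation receives a tag in $\{1,\dots,k\}$. Counting permutations by their tags gives a polynomial with nonnegative integer coefficients and diagonal $A_n$. Every such polynomial arises from some tagging. We therefore work with the following class.

\begin{definition}[Counting lifting]
A \textit{counting lifting} of $A_n$ is a RZ polynomial $p\in\R[\xx]$ with nonnegative integer coefficients such that $p(t\one)=A_n(t)$. The number $k$ of variables is arbitrary, but each of them must occur in $p$.
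\end{definition}

The polynomial $A_n$ is itself a counting lifting. So is the lifting by descent tops, which has $n$ variables \cite{ale1}. The same holds for the output of any other recursion that produces a RZ polynomial with diagonal $A_n$ and keeps the coefficients in $\mathbb N_0$.

Schweighofer \cite{main} attaches to each RZ polynomial $p$ a spectrahedron $S(p)\supseteq\rcs(p)$, defined by a linear matrix polynomial (LMP) of size $k+1$. See also \cite{ss}. If $p$ has diagonal $A_n$, the negative diagonal leaves $\rcs(p)$ at $-\one/\Lambda$. Following \cite{ale1,guess}, we judge the relaxation by the point where that diagonal leaves $S(p)$.

\begin{definition}[Bound and error of a lifting]\label{errdef}
For a RZ polynomial $p$ of degree $n$ with $p(t\one)=A_n(t)$, we set
\[
\mult(p):=\inf\{\mu>0\mid-\one/\mu\in S(p)\},\qquad \err(p):=\Lambda-\mult(p)\geq0 .
\]
\end{definition}

In \cite{ale1,guess} the lifting is fixed, and the effort goes into finding vectors that certify a large value of $\mult(p)$. Section 15 of \cite{guess} proposes varying the lifting too, through more variables or other recursions, and asks which liftings suit the relaxation best. We determine the exponential rate of the least error that a counting lifting can have.

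\section{Contents}

Section \ref{over} describes the results and Section \ref{prelim} collects the tools we quote. Section \ref{struct} studies the structure of counting liftings, and Section \ref{extr} expresses their bounds through symmetric matrices. The facts we need about the roots of $A_n$ are in Section \ref{roots}, and we use them in Section \ref{pre} to locate the previous bounds. The lower bound for the error is proved in Section \ref{limit}. The bivariate lifting is built in Section \ref{build}, shown to be RZ in Section \ref{manag} and evaluated in Section \ref{form}. The two halves meet in Section \ref{optimal}. Sections \ref{other} and \ref{con} discuss what remains.

\section{Overview}\label{over}

Write $\un:=\mult(A_n)$ for the univariate bound. The certificate of \cite{ale1} exceeds $\un$ by a quantity asymptotic to $\frac12(\frac34)^n$. For even $n$, that of \cite{guess} exceeds it by a quantity asymptotic to $\frac38(\frac98)^{n/2}$. The latter is the best certificate we know of in the literature for a lifting of $A_n$. However, $\Lambda-\un\sim(\frac98)^{n+1}$, so both certificates leave almost all of the gap open.

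\begin{remark}[How much room there is]
Theorem \ref{mainthm} establishes the following.
\begin{enumerate}
\item \textbf{There are no more variables.} A counting lifting has at most $n$ variables. In particular, the tagging by descent tops has no proper RZ refinement.
\item \textbf{Two variables close the gap.} For all large $n$, some counting lifting in two variables has error at most $3\cdot4^{-n}$. Its LMP has size $3$.
\item \textbf{The base $4$ is optimal.} Every counting lifting has error at least $4^{-n-o(n)}$. For infinitely many $n$, every counting lifting has error at least $4^{-n}/2000$.
\end{enumerate}
\end{remark}

The obstruction in the third point is arithmetic. From a very accurate linearizing vector we extract a set of variables whose linear coefficients add up to almost exactly $\Lambda$. That sum is an integer, whereas $\Lambda$ is close to $-(3/2)^N-(9/8)^N$ modulo $1$. For the second point, we start from a reducible polynomial with real coefficients, one of whose factors carries both extreme roots. We then round its coefficients in a way that preserves the RZ property.

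\section{Preliminaries}\label{prelim}

We write $s:=x_1+\dots+x_k$ and $\partial_i:=\partial/\partial x_i$. The relaxation is built from a logarithm.

\begin{definition}[$L$-form and spectrahedral relaxation]\cite[Definitions 3.4 and 3.19]{main}
For $f\in\R[[\xx]]$ with $f(\mathbf 0)=1$, the values of the linear form $L_f$ on nonconstant monomials are determined by
\begin{equation}\label{Lform}
\log f(ta)=\sum_{m\geq1}\frac{(-1)^{m-1}}{m}L_f\big((a^\top\xx)^m\big)t^m\qquad(a\in\R^k).
\end{equation}
For a polynomial $p$ one also sets $L_p(1)=\deg p$. The set $S(p)$ consists of those $a\in\R^k$ with $L_p((1+a^\top\xx)V^2)\geq0$ for all $V=v_0+v_1x_1+\dots+v_kx_k$.
\end{definition}

Differentiating \eqref{Lform} gives two expansions along the diagonal:
\begin{equation}\label{diagexp}
\begin{aligned}
(\partial_i\log f)(t\one)&=L_f(x_i)-L_f(sx_i)\,t+\cdots,\\
(\partial_i^2\log f)(t\one)&=-L_f(x_i^2)+2L_f(sx_i^2)\,t+\cdots.
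\end{aligned}
\end{equation}

A polynomial is \textit{stable} if it does not vanish when all its variables lie in the open upper half-plane $\mathcal H$. A real homogeneous polynomial $P$ is \textit{hyperbolic} in the direction $e$ if $P(e)\neq0$ and $t\mapsto P(a+te)$ has only real roots for every real $a$. Thus $p$ is RZ exactly when its homogenization $P(x_0,\xx)$ is hyperbolic in the direction $(1,\mathbf 0)$. We use three classical results.

\begin{theorem}[Hyperbolicity cone]\cite{garding}\label{gar}
Let $P$ be hyperbolic in the direction $e$. The points $a$ for which all roots of $t\mapsto P(a+te)$ are negative form an open convex cone. This cone is the component of $e$ in $\{P\neq0\}$, and $P$ is hyperbolic in the direction of each of its points.
\end{theorem}

In particular, $P$ does not vanish at any point whose imaginary part lies in the cone. So $P$ is stable if the cone contains the open positive orthant.

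\begin{theorem}[Same sign]\cite[Theorem 6.1]{cosw}\label{sign}
The nonzero coefficients of a real homogeneous stable polynomial all have the same sign.
\end{theorem}

\begin{theorem}[Helton--Vinnikov]\cite{heltonvinnikov}\label{HV}
A RZ polynomial $f(t,u)$ of degree $n$ with $f(0,0)=1$ equals $\det(I_n+tT+uM)$ for some real symmetric $n\times n$ matrices $T$ and $M$.
\end{theorem}

Finally, let $\|\xi\|$ denote the distance from $\xi$ to $\Z$. We need a consequence of the Subspace Theorem due to Kulkarni, Mavraki and Nguyen, which extends work of Mahler \cite{mahler} and of Corvaja and Zannier \cite{cz}.

\begin{theorem}[Sums of powers near integers]\cite[special case of Theorem 1.4(ii)]{kmn}\label{subspace}
Let $\beta_1,\dots,\beta_r$ be algebraic numbers of modulus at least $1$ such that no quotient $\beta_i/\beta_j$ with $i\neq j$ is a root of unity. Suppose that, for some $\theta\in(0,1)$, we have $\|\beta_1^N+\dots+\beta_r^N\|<\theta^N$ for infinitely many $N$. Then every $\beta_i$ is an algebraic integer.
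\end{theorem}

\section{Counting liftings are stable and have few variables}\label{struct}

The leading coefficient of $A_n$ is $1$, and this cannot be split into smaller positive integers. That observation controls all the partial degrees of a counting lifting.

\begin{proposition}[Degrees and weights]\label{weights}
Let $p$ be a counting lifting of $A_n$ and $\alpha_i:=\deg_{x_i}p$. Then $p$ is stable and $\alpha_1+\dots+\alpha_k=n$. Moreover, there are numbers $w_{ij}\geq0$ with
\begin{equation}\label{wdef}
(\partial_i\log p)(t\one)=\sum_{j=1}^n\frac{w_{ij}\lambda_j}{1+\lambda_jt},
\end{equation}
and they satisfy
\[
\sum_iw_{ij}=1,\quad\sum_jw_{ij}=\alpha_i,\quad\sum_jw_{ij}\lambda_j=L_p(x_i),\quad\sum_jw_{ij}\lambda_j^2=L_p(sx_i).
\]
Each $L_p(x_i)$ is a positive integer.
\end{proposition}

\begin{proof}
Nothing cancels on the diagonal. So $p$ has degree $n$, and its part of degree $n$ is a single monomial $\xx^\beta$ with coefficient $1$. The homogenization $P$ is positive where $x_0>0$ and $\xx\geq0$, and also at the points $(0,b)$ with $b\in\R^k_{>0}$. These points form a connected set, so they all lie in the hyperbolicity cone of $(1,\mathbf 0)$. Hence $P$ and $p$ are stable.

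Fix the variables other than $x_i$ in $\mathcal H$. Then $\partial_iP/P$ is a sum of terms $1/(x_i-z)$ with $\im z\leq0$. Therefore $\im(\partial_iP/P)\leq0$ on $\mathcal H^{k+1}$ and, by continuity, at each point of its closure where $P\neq0$. For $b\in\R^k_{>0}$, the function $x_0\mapsto(\partial_iP/P)(x_0,b)$ is thus real analytic on $[0,1]$, with nonpositive imaginary part just above this interval. So it is nonincreasing there, which gives
\[
\frac{b_i\,\partial_ip(b)}{p(b)}\leq\frac{b_i\,\partial_iP(0,b)}{P(0,b)}=\beta_i .
\]
Letting $b_i\to\infty$ yields $\alpha_i\leq\beta_i$. Hence $\alpha=\beta$.

Formula \eqref{wdef} is the partial fraction expansion of $\partial_ip(t\one)/A_n(t)$. Its residues $w_{ij}$ are nonnegative because its imaginary part is nonpositive on $\mathcal H$. Summing over $i$ gives $A_n'/A_n$, whence the first identity. The second comes from $t\to\infty$, and the last two from \eqref{diagexp}. Finally, $L_p(x_i)$ is the coefficient of $x_i$ in $p$, and it is positive since $\sum_jw_{ij}=\alpha_i\geq1$.
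\end{proof}

We will twice need a converse, which recovers the RZ property from stability.

\begin{lemma}[From stable to RZ]\label{converse}
Let $p\in\R[\xx]$ be stable with $\sum_i\deg_{x_i}p\leq n$. Suppose that $p(t\one)=\prod_{j=1}^n(1+\mu_jt)$ with all $\mu_j>0$. Then $p$ is RZ of degree $n$ and has nonnegative coefficients.
\end{lemma}

\begin{proof}
The hypotheses force $p$ to have degree $n$, with top part a positive multiple of one monomial. Let $P$ be the homogenization. For real $(a_0,a)$, the polynomial $t\mapsto P(a_0,a+t\one)$ has only real roots. This follows from stability if $a_0\neq0$ and from the form of the top part if $a_0=0$. So $P$ is hyperbolic in the direction $(0,\one)$. The roots are negative for $(a_0,a)=(1,\mathbf 0)$ and for $(a_0,a)=(0,b)$ with $b\in\R^k_{>0}$. By Theorem \ref{gar}, $p$ is RZ and the cone contains the open positive orthant. Theorem \ref{sign} finishes the proof.
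\end{proof}

\section{Extraction of bounds through symmetric matrices}\label{extr}

A linearization along the diagonal involves only the plane spanned by $\one$ and the linearizing vector. As in \cite{main} and \cite[Proposition 2.18]{ss}, we apply Theorem \ref{HV} on that plane.

\begin{lemma}[Matrix of a vector]\label{plane}
Let $p$ be RZ of degree $n$ with $p(t\one)=\prod_{j=1}^n(1+\mu_jt)$, and let $v\in\R^k$. There is a real symmetric $n\times n$ matrix $M$ with
\[
\sum_iv_i\,(\partial_i\log p)(t\one)=\sum_j\frac{M_{jj}}{1+\mu_jt}
\]
such that, for any $v_0\in\R$, the polynomial $V=v_0+v^\top\xx$ and the matrix $Z=v_0I_n+M$ satisfy
\[
L_p(V^2)=\sum_{j,l}Z_{jl}^2,\qquad L_p(sV^2)=\sum_{j,l}\mu_jZ_{jl}^2 .
\]
\end{lemma}

\begin{proof}
Write $p(t\one+uv)=\det(I_n+tT+uM)$. After an orthogonal conjugation, $T=\operatorname{diag}(\mu_1,\dots,\mu_n)$. The first identity is the derivative of the logarithm at $u=0$. By \eqref{Lform}, we have $L_p((ts+uv^\top\xx)^m)=\tr((tT+uM)^m)$ for all $m\geq0$. Comparing coefficients for $m\leq3$ gives $L_p(V^2)=\tr(Z^2)$ and $L_p(sV^2)=\tr(TZ^2)$.
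\end{proof}

In particular, $L_p(V^2)\geq0$, and $L_p(V^2)=0$ implies $L_p(sV^2)=0$. Definition \ref{errdef} therefore becomes
\begin{equation}\label{rayleigh}
\err(p)=\min_{L_p(V^2)>0}\frac{L_p((\Lambda-s)V^2)}{L_p(V^2)} .
\end{equation}
For a given $V$, the quotient is the error of the bound $L_p(sV^2)/L_p(V^2)$, which is the linearization through $(v_0,\dots,v_k)$ in the language of \cite{ale1,guess}.

\section{Rudiments on the roots of Eulerian polynomials}\label{roots}

We fix the meaning of our estimates first.

\begin{convention}[Uniformity]
The symbols $O$, $o$ and $\sim$ refer to $n\to\infty$. They are uniform in the lifting, the vector, the point and all indices, unless an index is said to be fixed.
\end{convention}

The asymptotics of the roots go back to Sobolev \cite{sob1,sob2}. The separation in (iii) below adapts the argument of M.~Riesz showing that differentiation does not decrease the least gap between real roots \cite{riesz}. We include short proofs of exactly what we use.

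\begin{lemma}[Size and separation of the roots]\label{rootlemma}
The following statements hold.
\begin{enumerate}
\item[(i)] For fixed $j$, we have $\lambda_j\sim(1+1/j)^N$.
\item[(ii)] $\Lambda=2^N-(3/2)^N-(9/8)^N+1+O((27/32)^N)$.
\item[(iii)] $\lambda_j/\lambda_{j+1}\geq e^{4/N}$ for all $1\leq j<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Euler's identity $A_n(t)=(1-t)^{N+1}\sum_{d\geq0}(d+1)^Nt^d$ shows that the coefficient $e_j$ of $t^j$ in $A_n$ satisfies $e_j\sim(j+1)^N$. Since $\lambda_1\cdots\lambda_j\leq e_j\leq n^j\lambda_1\cdots\lambda_j$, the number $\lambda_j$ equals $(1+1/j)^N$ up to polynomial factors. Hence $\lambda_{j+1}/\lambda_j$ is exponentially small, and $e_j=\lambda_1\cdots\lambda_j(1+O(n^j\lambda_{j+1}/\lambda_j))\sim\lambda_1\cdots\lambda_j$.

(ii) Evaluate Euler's identity at $t=-1/\Lambda$. From $d=1$ on, the ratio of the moduli of consecutive terms is at most $(3/2)^N/\Lambda=o(1)$. So $\Lambda=2^N-3^N/\Lambda+4^N/\Lambda^2+O((5/8)^N)$. With $\Lambda=2^N(1-\delta)$ and $g=(3/4)^N$, this reads
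\[
\delta=\frac{g}{1-\delta}-\frac{2^{-N}}{(1-\delta)^2}+O((5/16)^N).
\]
Starting from $\delta=o(1)$, we get in turn $\delta=O(g)$, then $\delta=g+O(g^2)$, and then $\delta=g+g^2-2^{-N}+O(g^3)$.

(iii) We use induction on $n$, the case $n=1$ being empty. Write the roots of $A_{n-1}$ as $-e^{2u_j}$ with $u_1<\dots<u_{n-1}$, so that $u_j-u_{j-1}\geq2/n$. At $t=-e^{2v}$, the recurrence $A_n=(1+nt)A_{n-1}+t(1-t)A_{n-1}'$ gives
\[
\frac{A_n(t)}{A_{n-1}(t)}=\frac{1-t}{2}\Big(\sum_{j=1}^{n-1}\coth(v-u_j)-N\tanh v\Big).
\]
The last factor has exactly one zero in each of the $n$ intervals cut out by the $u_j$. Suppose that two consecutive zeros $v<u_i<v'$ satisfy $v'-v<2/N$. Then
\begin{align*}
2>N(\tanh v'-\tanh v)={}&\coth(v'-u_1)-\coth(v-u_{n-1})\\
&+\sum_{j=2}^{n-1}\big(\coth(v'-u_j)-\coth(v-u_{j-1})\big).
\end{align*}
The first difference on the right exceeds $2$. In the sum we have $v'-u_j\leq v-u_{j-1}$, and these two numbers are both positive for $j\leq i$ and both negative for $j>i$. Each summand is therefore nonnegative, a contradiction.
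\end{proof}

\section{Previous bounds}\label{pre}

The comparisons in \cite{ale1,guess} are made against $\un$. To translate them into errors, we measure the distance from $\un$ to the root.

\begin{lemma}[Error of the univariate bound]\label{unlemma}
We have $\Lambda-\un\sim(9/8)^N$.
\end{lemma}

\begin{proof}
The form $L_{A_n}$ is the sum of the evaluations at the $\lambda_j$. For constant $V$, the quotient in \eqref{rayleigh} is asymptotic to $\Lambda$. For $V=x-c$, it is
\[
(1+o(1))\frac{\Lambda\Sigma}{(\Lambda-c)^2+\Sigma},\qquad\Sigma:=\sum_{j\geq2}(\lambda_j-c)^2 .
\]
At $c=0$ this is asymptotic to $\lambda_2^2/\Lambda\sim(9/8)^N$. The optimal $c$ thus satisfies $(\lambda_n-c)^2\leq\Sigma=o((\Lambda-c)^2)$, so $c=o(\Lambda)$. It remains to note that, for every $c$, we have $\Sigma\geq\sum_{j\geq2}\lambda_j^2-\frac1{n-1}(\sum_{j\geq2}\lambda_j)^2\sim\lambda_2^2$.
\end{proof}

The gain $\frac38(\frac98)^{n/2}$ of \cite[Lemma 13.2]{guess} is negligible against this quantity. So the error of the bound certified there is also asymptotic to $(9/8)^{n+1}$.

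\section{Limitations shared by all counting liftings}\label{limit}

In this section $p$ is a counting lifting, $L:=L_p$, and the $w_{ij}$ are the weights of Proposition \ref{weights}. For $v\in\R^k$, each root $\lambda_j$ defines an average
\[
\bar v_j:=\sum_iw_{ij}v_i
\]
of the entries of $v$. By \eqref{wdef}, the matrix $M$ of Lemma \ref{plane} has diagonal $M_{jj}=\lambda_j\bar v_j$. The key point is that the other entries of $M$ control the corresponding variances. To see this, we apply Lemma \ref{plane} a second time, to a M\"obius transform of $p$.

\begin{lemma}[Variance inequality]\label{variance}
For every $v\in\R^k$,
\[
\sum_{i,j}\lambda_jw_{ij}(v_i-\bar v_j)^2\leq\sum_{j\neq l}(\Lambda+\Lambda^{-1}-\lambda_j)M_{jl}^2 .
\]
\end{lemma}

\begin{proof}
Fix $0<c<\lambda_n$ and define
\[
\tilde p(\xx):=\prod_i(1-cx_i)^{\alpha_i}\cdot p\Big(\frac{x_1}{1-cx_1},\dots,\frac{x_k}{1-cx_k}\Big).
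\]
This polynomial has degree at most $\alpha_i$ in $x_i$. It is stable because $x\mapsto x/(1-cx)$ preserves $\mathcal H$, and $\tilde p(t\one)=\prod_j(1+(\lambda_j-c)t)$. By Lemma \ref{converse} it is RZ of degree $n$. From \eqref{wdef} and $\alpha_i=\sum_jw_{ij}$ we get
\[
(\partial_i\log\tilde p)(t\one)=\sum_j\frac{w_{ij}(\lambda_j-c)}{1+(\lambda_j-c)t}.
\]
So the matrix $\tilde M$ attached to $\tilde p$ and $v$ has diagonal entries $(\lambda_j-c)\bar v_j$. Writing $\tilde L:=L_{\tilde p}$ and $W:=v^\top\xx$, we obtain
\begin{equation}\label{shifted}
\tilde L((\Lambda-c-s)W^2)=\sum_{j,l}(\Lambda-\lambda_j)\tilde M_{jl}^2\geq\sum_j(\Lambda-\lambda_j)(\lambda_j-c)^2\bar v_j^2 .
\end{equation}

We now express the left side through $L$. For $a\in\R^k$ put $X_m:=\sum_ia_i^mx_i$. Expanding $\log\tilde p(ta)$ up to $t^3$ by means of \eqref{Lform} gives
\begin{align*}
\tilde L(X_1^2)&=L(X_1^2)-2cL(X_2)+c^2\textstyle\sum_i\alpha_ia_i^2,\\
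\tilde L(X_1^3)&=L(X_1^3)-3cL(X_1X_2)+3c^2L(X_3)-c^3\textstyle\sum_i\alpha_ia_i^3 .
\end{align*}
Take $a=v$ in the first line. In the second, take $a=\one+uv$ and extract the coefficient of $u^2$. With the identities of Proposition \ref{weights}, this yields
\begin{align*}
\tilde L(W^2)&=L(W^2)-\textstyle\sum_{i,j}(2c\lambda_j-c^2)w_{ij}v_i^2,\\
\tilde L(sW^2)&=L(sW^2)-2cL(W^2)-\textstyle\sum_{i,j}(c\lambda_j^2-3c^2\lambda_j+c^3)w_{ij}v_i^2 .
\end{align*}
Hence the left side of \eqref{shifted} equals
\[
\sum_{j,l}(\Lambda+c-\lambda_j)M_{jl}^2-\sum_{i,j}g_jw_{ij}v_i^2,\qquad g_j:=c\Lambda\lambda_j+c(\Lambda-\lambda_j)(\lambda_j-c).
\]
We also have $g_j=(\Lambda+c-\lambda_j)\lambda_j^2-(\Lambda-\lambda_j)(\lambda_j-c)^2$. So \eqref{shifted} says that
\[
\sum_{j\neq l}(\Lambda+c-\lambda_j)M_{jl}^2\geq\sum_jg_j\Big(\sum_iw_{ij}v_i^2-\bar v_j^2\Big)=\sum_{i,j}g_jw_{ij}(v_i-\bar v_j)^2 .
\]
Use $g_j\geq c\Lambda\lambda_j$ and let $c$ tend to $\lambda_n=\Lambda^{-1}$.
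\end{proof}

Next we cut the variables at a threshold, as one does in the proof of Cheeger's inequality. This is where the integrality of the linear coefficients enters.

\begin{proposition}[A small error forces an almost integral root]\label{lower}
For all large $n$, every counting lifting $p$ of $A_n$ satisfies
\[
\err(p)\geq\frac{\|\Lambda\|-n\Lambda^{-1/4}}{5\Lambda^2}.
\]
\end{proposition}

\begin{proof}
Let $V=v_0+v^\top\xx$ attain the minimum in \eqref{rayleigh}, scaled so that $L(V^2)=\Lambda^2$. With $Z=v_0I_n+M$, put
\[
Q:=\Lambda^2\err(p)=\sum_{j,l}(\Lambda-\lambda_j)Z_{jl}^2 .
\]
We may assume $Q\leq1$. Since $Z$ is symmetric,
\[
\sum_{(j,l)\neq(1,1)}Z_{jl}^2\leq\frac{2Q}{\Lambda-\lambda_2}\leq\frac{3Q}{\Lambda}.
\]
After changing the sign of $V$ if necessary, the diagonal of $Z$ therefore satisfies
\begin{equation}\label{Zdiag}
v_0+\Lambda\bar v_1=\Lambda+O(1),\qquad v_0+\lambda_j\bar v_j=O(\Lambda^{-1/2})\quad(j\geq2).
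\end{equation}
Moreover, Lemma \ref{variance} gives
\begin{equation}\label{energy}
\sum_{i,j}\lambda_jw_{ij}(v_i-\bar v_j)^2\leq(1+3\Lambda^{-2})Q\leq2 .
\end{equation}

We first show that $v_0$ is small. Fix $i$. The indices $j$ with $\lambda_j<1/(2n)$ contribute less than $1/2$ to $\sum_j\lambda_jw_{ij}=L(x_i)\geq1$. By \eqref{energy}, some $j$ with $\lambda_j\geq1/(2n)$ has $|v_i-\bar v_j|\leq2$. Then \eqref{Zdiag} gives $v_i=O(n(1+|v_0|))$. This holds for all $i$, hence also for the average $\bar v_n$. The case $j=n$ of \eqref{Zdiag} now reads
\[
|v_0|=O(\Lambda^{-1/2})+O\big(n\Lambda^{-1}(1+|v_0|)\big),
\]
so $v_0=O(\Lambda^{-1/2})$. Returning to \eqref{Zdiag}, we find that $\bar v_1=1+o(1)$, and that $\bar v_j=o(1)$ whenever $j\geq2$ and $\lambda_j\geq\Lambda^{-1/4}$.

Let $J:=\{i\mid v_i\geq1/2\}$. Then $\sum_{i\in J}L(x_i)$ is an integer, and
\[
\sum_{i\in J}L(x_i)-\Lambda=\sum_{i\in J}\sum_{j\geq2}\lambda_jw_{ij}-\sum_{i\notin J}\lambda_1w_{i1}.
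\]
On the right, the terms with $\lambda_j<\Lambda^{-1/4}$ add up to at most $n\Lambda^{-1/4}$. For every other pair $(i,j)$ occurring there, $|v_i-\bar v_j|\geq\frac12-o(1)$. By \eqref{energy}, we conclude that $\|\Lambda\|\leq n\Lambda^{-1/4}+(4+o(1))Q$.
\end{proof}

\section{Building a bivariate lifting with care for integrality}\label{build}

From here to the end of Section \ref{form}, $n$ is large. We look for a lifting of the form
\begin{equation}\label{pdef}
\begin{gathered}
p(x,y):=x^2(-y)^{n-2}F(-1/x,-1/y),\\
F(\zeta,z):=\chi(z)+(\zeta-z)B(z)+(\zeta-z)^2C(z),
\end{gathered}
\end{equation}
where $\chi(z):=\prod_{j=1}^n(z-\lambda_j)\in\Z[z]$ and $B,C\in\Z[z]$ are still to be chosen. The identity $p(t,t)=A_n(t)$ is then automatic. Three of the roots will have a special role.

\begin{notation}[Splitting the roots]
Put $\ell:=\lambda_{n-1}=1/\lambda_2$ and $\II:=\{2,\dots,n-2\}$. We write
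\[
q(z):=(z-\Lambda)(z-\Lambda^{-1}),\qquad\varphi(z):=\prod_{j\in\II}(z-\lambda_j),
\]
so that $\chi=q\cdot(z-\ell)\cdot\varphi$. Until the end of Section \ref{form}, the index $j$ runs over $\II$. We set
\[
\omega_j:=\frac{1+\lambda_j+\dots+\lambda_j^{n-4}}{|\varphi'(\lambda_j)|}.
\]
\end{notation}

These numbers measure the effect of rounding. If $r$ has degree at most $n-4$ and coefficients in $[-1,1]$, then $r/\varphi=\sum_jr_j/(z-\lambda_j)$ with $|r_j|\leq\omega_j$.

\begin{lemma}[Cost of rounding]\label{omega}
We have $\omega_j\leq2\ell\max(1,\lambda_j)$ for all $j\in\II$, and $\omega_j\leq\ell^2$ if $\lambda_j\in[1/2,4]$. In particular, $\sum_j\omega_j\leq2+o(1)$.
\end{lemma}

\begin{proof}
Let $j':=\min(j,N-j)$ and
\[
\gamma_j:=\sum_{d=0}^{n-4}\lambda_{j'}^{-d},\qquad
\Pi_j:=\prod_{i\in\II\smallsetminus\{j\}}\Big(1-\frac{\min(\lambda_i,\lambda_j)}{\max(\lambda_i,\lambda_j)}\Big),\qquad
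R_m:=\prod_{i=2}^{m-1}\frac{\lambda_m}{\lambda_i}.
\]
The sequence $(R_m)_{m\geq2}$ decreases and $R_m\leq\ell\lambda_m$. We have $|\varphi'(\lambda_j)|=\Pi_j\,\lambda_2\cdots\lambda_{j-1}\,\lambda_j^{n-2-j}$. Using $\lambda_i\lambda_{N-i}=1$ and $\prod_{i\in\II}\lambda_i=\lambda_2$, we get
\[
\omega_j=\gamma_j\,\Pi_j^{-1}R_{j'}\min(1,\lambda_j)^2 .
\]
If $j'<40$, then $\gamma_j$ and $\Pi_j$ tend to $1$ and $\lambda_j\notin[1/2,4]$, by Lemma \ref{rootlemma}(i). The claims follow in this case. If $j'\geq40$, we use $\gamma_j\leq n$ and Lemma \ref{rootlemma}(iii), which gives
\[
-\log\Pi_j\leq-2\sum_{m\geq1}\log(1-e^{-4m/N})\leq-\frac N2\int_0^\infty\log(1-e^{-u})\,du=\frac{\pi^2N}{12}<N .
\]
Also $R_{j'}\leq R_{40}\sim((41/40)^{38}/20)^N$. Hence $\omega_j=O(n(e^2/20)^N)$. This is $o(\ell^2)$, because $\ell^2\sim(4/9)^N$ and $e^2/20<4/9$. The last assertion follows from $\sum_j\max(1,\lambda_j)\sim\lambda_2$.
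\end{proof}

We will place residues of size $\varepsilon$ at all the $\lambda_j$, where $\varepsilon$ is either $(7/10)^N$ or twice this number. Since $\frac23<\frac7{10}<\frac1{\sqrt2}<\frac34$, Lemma \ref{rootlemma}(i) gives
\begin{equation}\label{scales}
n\ell=o(\varepsilon),\qquad n^2\Lambda\varepsilon^2=o(1),\qquad n^2\lambda_3\varepsilon=o(1).
\end{equation}
The first relation lets these residues survive the rounding. The second makes them harmless for the bound, and the third lets us treat the poles one at a time. We begin with $C$.

\begin{lemma}[Choice of $C$]\label{Clemma}
For one of the two values of $\varepsilon$, there are real numbers $\sigma$ and $a_j$ such that
\[
C:=(z-\sigma)\,\varphi\,(1+Y)\in\Z[z],\qquad\text{where }Y(z):=\sum_j\frac{a_j}{z-\lambda_j},
\]
and
\[
1\leq\sigma\leq2+o(1),\quad a_j\sim\varepsilon,\quad|\sigma-\lambda_j|\geq\frac{n\varepsilon}5,\quad\sum_j\frac{\varepsilon}{|\sigma-\lambda_j|}=o(1).
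\]
\end{lemma}

\begin{proof}
Choose $\sigma_0\in[1,2)$ with $\sigma_0+\sum_j\lambda_j\in\Z$, and put $\sigma^*:=\sigma_0+(n-3)\varepsilon$. By Lemma \ref{rootlemma}(iii), at most one $\lambda_j$ lies within $1/N$ of $\sigma_0$. The two possible values of $\sigma^*$ differ by $(n-3)(7/10)^N$. So we can choose $\varepsilon$ with $|\sigma^*-\lambda_j|\geq(n-3)\varepsilon/4$ for all $j$. For $|z-\sigma^*|\leq\varepsilon$, it follows that $z-\lambda_j\sim\sigma^*-\lambda_j$ and
\[
\sum_j\frac{\varepsilon}{|z-\lambda_j|}=O(1/n)+O(n^2\varepsilon)=o(1).
\]

The polynomial $(z-\sigma^*)\,\varphi\,(1+\sum_j\varepsilon/(z-\lambda_j))$ is monic of degree $n-2$. Its coefficient of $z^{n-3}$ is the integer $-\sigma_0-\sum_j\lambda_j$. Rounding the lower coefficients produces $C\in\Z[z]$ with
\begin{equation}\label{Cround}
\frac C\varphi=(z-\sigma^*)\Big(1+\sum_j\frac{\varepsilon}{z-\lambda_j}\Big)+\sum_j\frac{r_j}{z-\lambda_j},\qquad|r_j|\leq\omega_j .
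\end{equation}
We have $\omega_j=O(\ell\,|\lambda_j-\sigma^*|)$. This follows from the first estimate of Lemma \ref{omega} if $\lambda_j\notin[1/2,4]$, and from the second otherwise. So, for $|z-\sigma^*|\leq\varepsilon$, the right side of \eqref{Cround} is $(z-\sigma^*)(1+o(1))+O(n\ell)$. By \eqref{scales}, it has a zero $\sigma$ with $|\sigma-\sigma^*|<\varepsilon$. The polynomial $C/(z-\sigma)$ is monic of degree $n-3$, so it has the form $\varphi\,(1+Y)$. Comparing residues in \eqref{Cround} gives
\[
a_j=\frac{\varepsilon(\lambda_j-\sigma^*)+r_j}{\lambda_j-\sigma}\sim\varepsilon .\qedhere
\]
\end{proof}

There is a real polynomial $B_0$ that makes $F$ reducible. We round it, prescribing the signs of the resulting residues.

\begin{construction}[Choice of $B$]\label{Bcons}
Let $U(z):=(z-\sigma)(z-\ell)$ and $B_0:=q\varphi(1+Y)+U\varphi$. The two summands are monic of degree $n-1$, and their product is $\chi C\in\Z[z]$. Hence the coefficients of $z^{n-1}$ and $z^{n-2}$ in $B_0$ are integers. Choose $\eta\in[1,2)$ so that the coefficient of $z^{n-3}$ in $B_0+\eta\varphi$ is an integer too. Set $b_j^*:=-\omega_j$ if $\lambda_j>\sigma$ and $b_j^*:=4\varepsilon$ if $\lambda_j<\sigma$. Rounding the coefficients of degree at most $n-4$ in $B_0+\eta\varphi+\varphi\sum_jb_j^*/(z-\lambda_j)$ gives
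\[
B=\varphi\,\big(q(1+Y)+U+H\big)\in\Z[z],\qquad H(z):=\eta+\sum_j\frac{b_j}{z-\lambda_j},
\]
with $|b_j-b_j^*|\leq\omega_j$. By Lemma \ref{omega} and \eqref{scales},
\begin{equation}\label{bsigns}
-2\omega_j\leq b_j\leq0\ \text{ if }\lambda_j>\sigma,\qquad b_j\sim4\varepsilon\ \text{ if }\lambda_j<\sigma .
\end{equation}
In both cases $b_j=O(\varepsilon\max(1,\lambda_j))$.
\end{construction}

With these choices, and with $h:=\zeta-z$, we have
\begin{equation}\label{factor}
F=\big(q+h(z-\sigma)\big)\big((z-\ell)\varphi+h\varphi(1+Y)\big)+h\varphi H .
\end{equation}
As polynomials in $\zeta$ and $z$, the two factors have degrees at most $1$ and $n-3$ in $z$, because their leading terms cancel. The last summand has degree at most $n-2$ in $z$. So \eqref{pdef} defines a polynomial $p\in\Z[x,y]$ with $\deg_xp\leq2$ and $\deg_yp\leq n-2$.

\section{Managing the discriminant}\label{manag}

We must now check that the rounding has preserved stability. Since $F$ is quadratic in $\zeta$, a standard use of the maximum principle reduces this to conditions on the real line.

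\begin{lemma}[Criterion for stability]\label{criterion}
Let $F=F_2(z)\zeta^2+F_1(z)\zeta+F_0(z)$ be real, with $\deg F_0,\deg F_1\leq\deg F_2$. Suppose that $F_1^2-4F_0F_2\geq0$ on $\R$, that the zeros of $F_2$ are real and simple, and that $F_1/F_2'<0$ at each of them. Then $F$ is stable.
\end{lemma}

\begin{proof}
For $z\in\mathcal H$, let $\psi(z)$ be the larger of the imaginary parts of the two roots $\zeta$. This function is continuous. Outside a finite set it is locally a maximum of harmonic functions, so it is subharmonic. When $z$ tends to $\infty$, or to a real point where $F_2\neq0$, both roots tend to real numbers. When $z$ tends to a zero $z_0$ of $F_2$, one root tends to the real number $-F_0(z_0)/F_1(z_0)$. The sum $-F_1/F_2$ of the roots is $\rho/(z-z_0)$ with $\rho>0$, plus a function with a real limit. In all cases $\limsup\psi\leq0$. The maximum principle gives $\psi\leq0$ on $\mathcal H$.
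\end{proof}

The signs in \eqref{bsigns} were chosen to meet these conditions.

\begin{proposition}[Adequacy of the construction]\label{adequate}
The polynomial $p$ of Section \ref{build} is a counting lifting of $A_n$.
\end{proposition}

\begin{proof}
In our case $F_2=C$ and $F_1=B-2zC$. The discriminant is $\Delta=B^2-4\chi C$. From $\chi C=\varphi^2q(1+Y)U$ we get
\begin{equation}\label{disc}
\Delta/\varphi^2=\big(q(1+Y)-U+H\big)^2+4UH .
\end{equation}

\textbf{Claim.} Let $z\in\R$ with $\varphi(z)\neq0$, and suppose that $\Delta(z)<0$ or $1+Y(z)=0$. Then $U(z)$, $H(z)$ and $z-\sigma$ are nonzero and have the same sign.

If $\Delta(z)<0$, then \eqref{disc} gives $UH<0$ and $|q(1+Y)-U+H|\leq|U|+|H|$ at $z$. So, under either hypothesis, we have at $z$ that
\begin{equation}\label{small}
|q|\,|1+Y|\leq2(|U|+|H|).
\end{equation}
Call $z$ \textit{near} $\lambda_j$ if $|z-\lambda_j|<\lambda_j/N$. By Lemma \ref{rootlemma}(iii), this happens for at most one $j\in\II$. Recall that $1/\lambda_3\leq\lambda_j\leq\lambda_2$ for $j\in\II$. Hence the poles to which $z$ is not near contribute $O(n^2\lambda_3\varepsilon)=o(1)$ in total to $Y(z)$ and to $H(z)$.

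Suppose that $z$ is near no pole. Then $Y=o(1)$ and $H=\eta+o(1)>0$. We must be in the case $\Delta(z)<0$, so $U<0$, that is, $\ell<z<\sigma$. The right side of \eqref{small} is then bounded, whereas $|q|\geq(\Lambda-3)(\ell-\Lambda^{-1})\to\infty$. This is impossible.

So $z$ is near some $\lambda_j$. In particular, $z>\ell$. With $u:=a_j/(z-\lambda_j)$, we have
\[
Y=u+o(1),\qquad H=\eta+\frac{b_j}{a_j}u+o(1),\qquad|q|\sim\Lambda\lambda_j .
\]
Moreover, $|U|+|H|=O(\max(1,\lambda_j)^2(1+|u|))$ and $\max(1,\lambda_j)^2\leq\lambda_2\lambda_j=o(\Lambda\lambda_j)$. Thus \eqref{small} gives $|1+u|=o(1+|u|)$, which means $u=-1+o(1)$. Then $z-\lambda_j=O(\varepsilon)$, so $z-\sigma$ and $U(z)$ have the sign of $\lambda_j-\sigma$ by Lemma \ref{Clemma}. Now use \eqref{bsigns}. If $\lambda_j>\sigma$, then $H\geq\eta-o(1)>0$. If $\lambda_j<\sigma$, then $H=\eta-4+o(1)<0$. This proves the claim.

Since $\Delta<0$ requires $UH<0$, the claim and continuity give $\Delta\geq0$ on $\R$. As all $a_j$ are positive, $1+Y$ has $n-3$ distinct real zeros, and $Y'<0$ at each of them. At such a zero $z_0$, the claim gives
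\[
\frac{B(z_0)}{C'(z_0)}=\frac{U(z_0)+H(z_0)}{(z_0-\sigma)Y'(z_0)}<0 .
\]
The remaining zero of $C$ is $\sigma$. There $Y(\sigma)=o(1)$ and $H(\sigma)=O(1)$, by Lemma \ref{Clemma} and the bound on $b_j$. Since $q(\sigma)\sim-\Lambda\sigma$,
\[
\frac{B(\sigma)}{C'(\sigma)}=q(\sigma)+\frac{H(\sigma)}{1+Y(\sigma)}<0 .
\]
By Lemma \ref{criterion}, $F$ is stable. So is $p$, because $x\mapsto-1/x$ preserves $\mathcal H$. By Lemma \ref{converse}, $p$ is RZ and its integer coefficients are nonnegative.
\end{proof}

\section{Form of the bound obtained through $(0,1,0)\in\R^3$}\label{form}

For this lifting, the linearizing vector need not depend on $n$. We take $V=x$.

\begin{proposition}[Error of the linearization]\label{upper}
The lifting $p$ of Section \ref{build} satisfies
\[
\Lambda-\frac{L_p(sx^2)}{L_p(x^2)}\leq\frac{10+o(1)}{4^N}.
\]
\end{proposition}

\begin{proof}
Put $\tau:=\Lambda+\Lambda^{-1}-\sigma$, $\hat a:=\sum_ja_j=O(n\varepsilon)$ and $\hat b:=\sum_jb_j$. Substituting $\zeta=-1/x$ and $z=-1/y$ in \eqref{factor} gives $p=f_1f_2f_3\prod_j(1+\lambda_jy)$, with the power series
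\begin{gather*}
f_1=1+\tau x+\sigma y+xy,\qquad f_2=1+\ell x+(x-y)\sum_j\frac{a_j}{1+\lambda_jy},\\
f_3=1-\frac{x(x-y)}{f_1f_2}\Big(\eta-\sum_j\frac{b_jy}{1+\lambda_jy}\Big).
\end{gather*}
The quantities $L_f(x^2)$ and $\mathcal E(f):=L_f((\Lambda-s)x^2)$ are additive over products. They vanish for series not involving $x$.

If $f$ is affine in $x$, then $\partial_x^2\log f=-(\partial_x\log f)^2$. By \eqref{diagexp}, this gives $L_f(x^2)=L_f(x)^2$ and $L_f(sx^2)=L_f(x)L_f(sx)$. For $f_1$ we have $L_{f_1}(x)=\tau$ and $L_{f_1}(sx)=\tau(\Lambda+\Lambda^{-1})-1$. Hence
\[
L_{f_1}(x^2)=\tau^2,\qquad\mathcal E(f_1)=\frac\tau\Lambda(\sigma-\Lambda^{-1})=\sigma+o(1).
\]
For $f_2$ we have $L_{f_2}(x)=\ell+\hat a$ and $L_{f_2}(sx)=\ell(\ell+\hat a)+\sum_ja_j\lambda_j>0$. By \eqref{scales},
\[
L_{f_2}(x^2)=(\ell+\hat a)^2,\qquad\mathcal E(f_2)\leq\Lambda(\ell+\hat a)^2=o(1).
\]
Finally, up to terms of degree at least $4$,
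\[
\log f_3=-\eta x(x-y)+x(x-y)(\kappa x+\kappa'y),
\]
where $\kappa=\eta(\tau+\ell+\hat a)$ and $\kappa'=\hat b+\eta(\sigma-\hat a)$. By \eqref{diagexp}, we get $L_{f_3}(x^2)=2\eta$ and $L_{f_3}(sx^2)=2\kappa+\kappa'$. Therefore
\[
\mathcal E(f_3)=2\eta\Lambda-2\kappa-\kappa'=\eta\sigma-\hat b+o(1).
\]
By \eqref{bsigns} and Lemma \ref{omega}, we have $-\hat b\leq4+o(1)$. Summing up, $\mathcal E(p)\leq(1+\eta)\sigma+4+o(1)\leq10+o(1)$, while $L_p(x^2)\sim\tau^2\sim4^N$.
\end{proof}

\section{Optimal improvement of the bounds}\label{optimal}

Propositions \ref{lower} and \ref{upper} differ essentially by the factor $\|\Lambda\|$. Bounding this factor from below gives the main result.

\begin{theorem}[Best diagonal rate of a counting lifting]\label{mainthm}
The following statements hold.
\begin{enumerate}
\item[(a)] For $n\geq1$, every counting lifting of $A_n$ has at most $n$ variables.
\item[(b)] For all large $n$, there is a counting lifting $p$ of $A_n$ in two variables with $\err(p)\leq3\cdot4^{-n}$. The vector $(0,1,0)$ certifies this bound.
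\item[(c)] For each $\theta\in(0,1)$ and all $n\geq n_0(\theta)$, every counting lifting $p$ of $A_n$ has $\err(p)\geq(\theta/4)^n$.
\item[(d)] For infinitely many $n$, every counting lifting $p$ of $A_n$ has $\err(p)\geq4^{-n}/2000$.
\end{enumerate}
In particular, the least error of a counting lifting of $A_n$ is $4^{-n+o(n)}$. It is $O(4^{-n})$ but not $o(4^{-n})$.
\end{theorem}

\begin{proof}
Part (a) follows from Proposition \ref{weights}, and (b) from Propositions \ref{adequate} and \ref{upper}. Put $\xi_N:=(3/2)^N+(9/8)^N$. Both $27/32$ and $2^{-1/4}$ are smaller than $0.85$. So Lemma \ref{rootlemma}(ii) and Proposition \ref{lower} give, for every counting lifting,
\[
\err(p)\geq\frac{\|\xi_N\|-O(0.85^N)}{5\Lambda^2},\qquad\text{where }5\Lambda^2\sim20\cdot4^n .
\]
Choose $\theta'$ with $\max(\theta,0.85)<\theta'<1$. Since $3/2$ is not an algebraic integer, Theorem \ref{subspace} gives $\|\xi_N\|\geq\theta'^N$ for all large $N$. This proves (c).

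For (d), it suffices to show that $\|\xi_N\|\geq1/85$ infinitely often. We have $16\xi_{N+2}-42\xi_{N+1}+27\xi_N=0$ and $16+42+27=85$. If $\|\xi_N\|<1/85$ for all large $N$, the nearest integers eventually satisfy the same recurrence. So do their differences from $\xi_N$. A bounded solution of this recurrence is zero, so $\xi_N$ would eventually be an integer. But $\xi_N=(12^N+9^N)/8^N$ has an odd numerator.
\end{proof}

In the terms of \cite{guess}, the lifting in (b) satisfies $\mult(p)-\un\sim(9/8)^{n+1}$ for both parities of $n$, by Lemma \ref{unlemma}. This doubles the exponent of the gain $\frac38(\frac98)^{n/2}$ certified there.

\begin{warning}[What is being measured]
Theorem \ref{mainthm} concerns the relaxation on the diagonal. It is not a new way to compute $\Lambda$, since our construction uses the roots of $A_n$. Different liftings also have different rigidly convex sets, so (b) says nothing about the set defined by descent tops. The threshold $n_0(\theta)$ in (c) is ineffective. The other three parts do not use Theorem \ref{subspace}.
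\end{warning}

\section{Other venues for improvements}\label{other}

To do exponentially better with this relaxation, one has to leave the class of counting liftings. Both conditions on the coefficients are needed for the obstruction.

\begin{remark}[Dropping integrality or nonnegativity]
The RZ polynomial $(1+\Lambda x)\prod_{j=2}^n(1+\lambda_jy)$ has nonnegative real coefficients, and $V=x$ shows that its error is $0$. The RZ polynomial
\[
\prod_{j=1}^n\Big(1+\lambda_jx_1+\sum_{i=2}^n\lambda_j^i(x_i-x_1)\Big)
\]
has integer coefficients, being symmetric in the $\lambda_j$. Its $L$-form is a sum of evaluations at $n$ linearly independent points, at which $s$ takes the values $\lambda_1,\dots,\lambda_n$. A linear form $V$ vanishing at all of them but the first shows that its error is also $0$.
\end{remark}

Inside the class, the most visible question is combinatorial.

\begin{remark}[Natural taggings]
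Our lifting comes from rounding. We do not know a natural statistic on descents, or a recursion in $n$, that reaches the rate $4^{-n}$. We also do not know whether this rate is reached with exactly $n$ variables. By Proposition \ref{weights}, such a lifting would be multiaffine.
\end{remark}

One can also change the way in which the relaxation is applied.

\begin{remark}[Other uses of the relaxation]
The thesis \cite[Chapter 11]{thesis} combines the relaxation with root squaring, which changes the polynomial on the diagonal. Sawall and Schweighofer \cite{ss} tighten it by moving the origin. A third option is to keep variables for the ascents, which places $A_n$ on a line other than the diagonal. Our lower bound does not cover these variants.
\end{remark}

\section{Conclusion}\label{con}

We have compared all RZ liftings of the Eulerian polynomials with nonnegative integer coefficients, using the diagonal measure of accuracy of \cite{ale1,guess}. None of them has more variables than the lifting by descent tops. For large $n$, a suitable lifting with only two variables reduces the certified error from about $(9/8)^{n+1}$ to $O(4^{-n})$. Within this class, no choice of lifting or of vector improves that exponential rate, because the extreme root is not close enough to an integer.

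\end{document}
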